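# Can Users Who Wait for a Higher Reward Keep Crowd-Learned Information Fresh?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mobile crowd-learning platforms pay users to refresh the records of points of interest (PoIs), with rewards that grow with the age of information (AoI). Existing guarantees for such rewards assume that users act on arrival, although a growing reward invites them to wait. We study the game in which each user chooses both where and when to make one visit. The population is Poisson, with arbitrary time-varying demand and arbitrary private costs. Waiting users cannot see each other, the horizon is finite, and PoIs have no queues. Our mechanism pays a visitor the AoI cost accumulated since the previous report and needs no knowledge of the demand.

Every equilibrium costs at most 6 times as much as a clairvoyant planner, up to a constant number of slots of age per PoI, and the factor 6 is tight. Our main result is that the factor falls to $1+O(\eta^{2/3})$, up to a start-up term, when the cost of waiting one slot is at most a fraction $\eta$ of the optimal cost per PoI per slot. This holds for any number of PoIs. It also holds against a fluid lower bound, for which no mechanism can improve the exponent. Finally, every nondecreasing age reward with vanishing loss is asymptotic to ours, and linear rewards can lose an unbounded factor.

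## I. Introduction

Services that display fuel prices, parking availability or store inventories depend on reports from their own users. The provider cannot order anyone to visit a PoI with a stale record, but it can post a reward. Li and Liu [1], [2] modeled this problem and analyzed a reward proportional to the age of the record. They measured efficiency by the price of anarchy (PoA), defined as one minus the ratio of the optimal cost to the selfish cost. As the reward rate grows, their bound tends to $0$ for deterministic arrivals and to $1/2$ for random arrivals with symmetric service.

In that model, identical users take the best offer available when they arrive. A real user can often buy fuel tomorrow instead of today, and an age-based reward gives her a reason to do so. This raises three questions:

1. Do age-based rewards still guarantee freshness when users time their visits strategically?
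2. Is the users' patience harmful or useful to the provider?
3. Which function of the age should the provider pay?

Drift arguments for a fixed greedy rule do not answer these questions. Each user now solves a stopping problem whose payoff depends on an unseen pool of competitors. Equilibria may be mixed, history dependent and non-unique, and the demand need not have a steady state. We therefore bound all equilibria without computing any of them. In the model of Section III, our results are as follows.

- **Arbitrary users.** Under a fixed quadratic reward, the worst-case PoA against a clairvoyant planner is exactly $5/6$, in the limit where the optimal cost per PoI is large compared with one slot of age (Theorem 1).
- **Patient users.** When waiting is cheap, every equilibrium under the same reward is nearly optimal. Apart from slot-size and start-up terms, the PoA is $O(\eta^{2/3})$, uniformly over demand patterns, user costs and the number of PoIs (Theorem 2). Under bursty demand, the selfish crowd can beat every policy that dispatches users on arrival by an unbounded factor.
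- **Converses.** The reward must be asymptotically quadratic, with the same coefficient. The exponent $2/3$ is optimal against the fluid bound. The finite horizon cannot simply be dropped (Theorem 3).

Section II reviews related work, and Section III gives the model. Section IV introduces the mechanism, and Sections V and VI bound its PoA. Section VII proves the converses, and Section VIII concludes.

## II. Related Work

**a) Incentives for freshness.** The closest work is [1], [2]. Wang and Duan [3] design dynamic prices for randomly arriving users. Li, Duan and Shroff [4] design side payments for myopic customers who report queue lengths. In these models, users do not choose when to act. Zhang et al. [5] design optimal mechanisms for buying updates from sources with private costs. We instead consider a posted reward and an anonymous crowd competing in time. Unlike [1], [2], [4], we do not model queueing.

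**b) AoI scheduling.** Up to a shift in the age convention, our reward is the Whittle index for linear AoI over a reliable channel [6], [7]. The formula is therefore known. Our contribution is the analysis of the game it induces when posted as a price. The balance between a buffer of order $1/\delta$ and a loss of order $\delta^2$, which gives our exponent, is familiar from Berry and Gallager [8].

**c) Efficiency of equilibria.** We use Myerson's Poisson games [9]. Summing unilateral deviations follows the smoothness method [10], and reading equilibrium payoffs as dual variables follows work such as [11]. The quadratic inequality and tree example in Theorem 1 resemble arguments for greedy load balancing [12]. Convergence to efficiency as waiting becomes cheap is known for steady-state matching markets with a continuum of traders [13]. Theorem 2 needs neither a large market nor stationarity. Its main new ingredient is Lemma 2, which turns irregular reporting into a profitable deviation.

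## III. Network Model and Problem Statement

There are $N$ PoIs and slots $t=1,\dots,T$. PoI $n$ has weight $b_n>0$, and $B=\sum_n b_n$. Its age starts at $\Delta_n[1]=0$. As in [1], $\Delta_n[t+1]=0$ if $n$ is visited in slot $t$, and $\Delta_n[t+1]=\Delta_n[t]+1$ otherwise.

**Users.** There are finitely many types $\theta$. The numbers of users of the different types are independent Poisson variables with means $\lambda_\theta>0$, and $\Lambda=\sum_\theta\lambda_\theta$. A user makes at most one visit. Her type specifies:

- an arrival slot $a_\theta$;
- a cost $c_\theta(n,t)\in[0,\infty]$ of visiting $n$ in slot $t$, which is infinite for $t<a_\theta$;
- a cost $c_\theta(\varnothing)\in[0,\infty)$ of never visiting.

Actions of infinite cost are unavailable. The costs can represent prices, travel and inconvenient hours. We call the users *$w$-patient* if
$$c_\theta(n,t+1)\le c_\theta(n,t)+w\qquad\text{for all }\theta,\ n,\ t<T.$$

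**The game.** In each slot, the users who have arrived and not yet visited move in order of arrival. Ties are broken by unobserved i.i.d. uniform marks. A user sees her type and the ordered list of the slots and PoIs of all visits so far. She does not see who is waiting. She either visits a PoI or waits. The first visitor to $n$ in slot $t$ receives $b_nf(\Delta_n[t])$, and later visitors to $n$ in that slot receive nothing. Her payoff is her reward minus her cost.

A profile assig&#8203;ns a mixed strategy to each type. Let $u_\theta$ be the expected payoff of one added user of type $\theta$ when she and the Poisson population follow the profile. The profile is an *$\varepsilon$-equilibrium* if, for every $\theta$, no strategy gives this user more than $u_\theta+\varepsilon$. An *equilibrium* has $\varepsilon=0$.

Equilibria exist. Pure strategies form a countable product of finite sets, which is a compact metric space. Truncating the population size shows that payoffs are uniform limits of polynomials in finitely many cylinder probabilities, so they are continuous. The Kakutani–Fan–Glicksberg fixed-point theorem [14] then applies to the best-response map.

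**Costs and benchmarks.** Let
$$A=\mathbb E\sum_{n,t}b_n\Delta_n[t],\qquad C=\mathbb E[\text{total user cost}],\qquad J=A+C.$$
Let $J^*$ be the expected cost of a *clairvoyant planner*, who sees the entire population in advance and dictates every action optimally. The PoA of an equilibrium is $\rho=1-J^*/J$.

Our bounds hold against a stronger benchmark. A *fluid plan* $\pi$ divides each $\lambda_\theta$ into nonnegative masses $\pi_\theta(n,t)$ and $\pi_\theta(\varnothing)$ on available actions. It also gives each PoI a random set $V_n$ of visit slots, subject only to
$$v_n[t]:=\Pr\{t\in V_n\}\le\sum_\theta\pi_\theta(n,t).$$
Its cost is $J(\pi)=A(\pi)+C(\pi)$, where $A(\pi)$ is the expected weighted age under the sets $V_n$, and $C(\pi)$ is the cost of the assigned masses. Taking expected counts turns any planner into a fluid plan of equal cost.

*A Motivating Example (Rush Hours).* Let $b_n=\beta$ for all $n$. A crowd of mean size $\lambda P$ arrives in each of the slots $1,P+1,2P+1,\dots$, and the only cost is $w$ per slot of delay before a visit. Suppose $m=N/\lambda$ is an integer dividing $P$. Any policy that sends users on arrival has long-run average age at least $(P-1)/2$. Yet there are enough users, on average, to visit each PoI every $m$ slots, which would give age $(m-1)/2$. To approach this value, anonymous users must spread themselves over time without coordination. ∎

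## IV. A Quadratic AoI-Based Reward Mechanism

The provider posts
$$f(\Delta)=0+1+\dots+\Delta=\frac{\Delta(\Delta+1)}2. \tag{1}$$
Each visitor collects the AoI cost accumulated since the previous report. Expected payments are therefore at most $A$.

The Mecke equation [15, Theorem 4.1] states that, for a Poisson process $\mathcal P$ of finite intensity $\nu$ and a bounded measurable $h$,
$$\mathbb E\sum_{x\in\mathcal P}h(x,\mathcal P\setminus x)=\int\mathbb E\,h(x,\mathcal P)\,\nu(dx).$$
Let $x$ consist of a user's type, mark and pure strategy, and let $h$ be her payoff. This gives
$$\sum_\theta\lambda_\theta u_\theta\le A-C. \tag{2}$$

Fix an $\varepsilon$-equilibrium and define the deterministic *shadow prices*
$$y_n[t]=\min\Big\{T^2,\ \min_\theta\frac{u_\theta+\varepsilon+c_\theta(n,t)}{b_n}\Big\}.$$
Let $X_n[t]=\Delta_n[t]$ if nobody in the population visits $n$ in slot $t$, and $X_n[t]=0$ otherwise. Until an added user acts, the population behaves exactly as it would without her. She can thus collect at least $b_nf(X_n[t])$ in slot $t$, whatever her place in the order.

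**Lemma 1 (Shadow Prices).**

*(i) $y_n[t]\ge\frac12\mathbb E X_n[t]^2$.*

*(ii) Suppose users are $w$-patient, and put $\omega_n=w/b_n$. Then $y_n[t+1]\le y_n[t]+\omega_n$. Moreover, consider a rule for an added user that always visits $n$, in some slot $i\in[t,T]$. Let $\Phi$ be a function of the population such that, whatever her place in the order,*
$$\text{reward}/b_n-\omega_n(i-t)\ge\Phi .$$
*Then $y_n[t]\ge\mathbb E\Phi$.*

*(iii) For a fluid plan $\pi$, put $Y=\sum_{n,t}b_nv_n[t]y_n[t]$. Then $Y\le A-C+C(\pi)+\varepsilon\Lambda$. Equivalently,*
$$J\le 2A-Y+C(\pi)+\varepsilon\Lambda. \tag{3}$$

*Proof.* Rewards are at most $b_nT^2$, so truncation at $T^2$ affects none of the lower bounds. Part (i) follows from the deviation "visit $n$ in slot $t$."

The first claim in (ii) follows from the definition of patience. For the second, any type with $c_\theta(n,t)<\infty$ can use the rule, so $u_\theta+\varepsilon\ge b_n\mathbb E\Phi-c_\theta(n,t)$.

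For (iii), multiply the inequalities $b_ny_n[t]\le u_\theta+\varepsilon+c_\theta(n,t)$ and $0\le u_\theta+\varepsilon+c_\theta(\varnothing)$ by the masses of $\pi$. Sum them, and use $y_n[t]\ge0$ and (2). ∎

We will use the following notation for a visit set $V=\{s_1<\dots<s_k\}$. Put $s_0=0$ and $s_{k+1}=T$. The *blocks* of $V$ are the intervals $(s_i,s_{i+1}]$, with lengths $L_i$. Its total age is $\mathrm{age}(V)=\sum_iL_i(L_i-1)/2$.

## V. Price of Anarchy: Arbitrary Users

We begin without any assumption on patience.

**Theorem 1 (Tight PoA for Arbitrary Users).** *Under reward (1), every $\varepsilon$-equilibrium and every fluid plan $\pi$ satisfy*
$$J\le 6A(\pi)+C(\pi)+4BT+\varepsilon\Lambda .$$
*Moreover, there is a sequence of instances and exact equilibria with $J/J^*\to6$ and $BT/J^*\to0$.*

*Proof.* **Step 1): Upper bound.** Fix a PoI and a deterministic visit set $V$. For $i\ge1$ and $t\in(s_i,s_{i+1}]$, the equilibrium age satisfies $\Delta[t]\le X[s_i]+t-s_i$. Hence
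$$\sum_t\Delta[t]\le\mathrm{age}(V)+T+\sum_{i\ge1}L_iX[s_i].$$
Use $2LX\le X^2/2+2L^2$, the identity $\sum_i2L_i^2=4\,\mathrm{age}(V)+2T$, and Lemma 1(i). We obtain
$$2\,\mathbb E\sum_t\Delta[t]\le6\,\mathrm{age}(V)+\sum_{s\in V}y[s]+4T.$$
Average over the law of $V_n$ and sum with weights $b_n$. This gives $2A\le6A(\pi)+Y+4BT$, and (3) proves the bound.

**Step 2): Tightness.** For large $k$, put $T=3^k$, $\xi=1/k$ and $t_j=(2/3)^jT$ for $j=1,\dots,k$. Take a $k$-ary tree of depth $k$. The root has weight $1$, and the $j$th child of a node of weight $b$ has weight $(1+\xi)(4/9)^jb$. Each node is a group of $M$ PoIs of that weight.

Every type arrives in slot 1, has mean $(1-\xi)M$, and may abstain for free. The only other available actions are these:

- For each internal node $x$ and each $j$, type $(x,j)$ may visit group $x$ in slot $t_j$, or its $j$th child in slot $T$, at no cost.
- One further type may visit the root group in slot $T$, at cost $f(T-1)$.

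Let everyone wait until slot $T$ and then take an unvisited PoI if one is available. The last type is indifferent. Type $(x,j)$ finds a PoI with probability tending to one as $M\to\infty$. Her reward is then at least $1+\xi$ times that of her early option, because $f(t_j-1)\le(4/9)^jf(T-1)$. The profile is therefore an equilibrium for large $M$.

Put $q=(1+\xi)\sum_{j=1}^k(4/9)^j$ and $B_0=\sum_{i=0}^kq^i$. Visits in slot $T$ reduce no age, so as $M\to\infty$,
$$J=Mf(T-1)\,\big(B_0+1-\xi-o(1)\big).$$
With probability tending to one, a planner can instead visit $\lfloor(1-2\xi)M\rfloor$ PoIs of every internal group in all the slots $t_j$. Each such PoI has total age at most $\frac{T^2}2\big(\frac15+(\frac49)^k\big)$. Thus
$$J^*\le\frac{MT^2}2\Big(B_0\big(\tfrac15+(\tfrac49)^k+2\xi\big)+q^k+o(1)\Big).$$
As $k\to\infty$, we have $q\to4/5$ and $B_0\to5$. Hence $\liminf J/J^*\ge6$ and $BT/J\to0$. Together with Step 1, this proves the claim. ∎

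**Remark 1.** The term $4BT$ amounts to four slots of average age per PoI. When it is negligible, the worst-case PoA is exactly $5/6$. The bad instance relies on users who can act only at two isolated times.

## VI. Price of Anarchy: Patient Users

We now show that the loss disappears when users can postpone their visits cheaply. For a fluid plan and $\delta\in(0,1]$, define the *start-up time* $\tau_n$ as the first slot with $\sum_{t\le\tau_n}v_n[t]\ge\delta^{-3}$. Set $\tau_n=T$ if there is no such slot. Below, $K$ denotes an absolute constant that may change from line to line.

**Theorem 2 (Vanishing PoA for Patient Users).** *Suppose users are $w$-patient. Under reward (1), every $\varepsilon$-equilibrium, every fluid plan $\pi$ and every $\delta\in(0,1]$ satisfy*
$$J\le(1+K\delta^2)\big(J(\pi)+5BT+\varepsilon\Lambda\big)+\frac{KNwT}{\delta}+K\sum_nb_n\tau_n^2. \tag{4}$$
*In particular, suppose $\eta=NwT/J^*\in(0,1]$. Let $\tau_n$ be the start-up times of the clairvoyant planner for $\delta=\eta^{1/3}$. Then every equilibrium has*
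$$\rho\le K\Big(\eta^{2/3}+\frac{BT}{J^*}+\frac{\sum_nb_n\tau_n^2}{J^*}\Big).$$

The proof rests on the inspection paradox. The gap between reports that contains a uniformly random slot has mean about twice the average age. A user who could arrive just before that gap ends would profit from any irregularity. She cannot predict when it ends. However, a slowly falling acceptance threshold does almost as well on every sample path, once we average over its starting time.

**Lemma 2 (Shadow Prices Control the Age).** *Suppose users are $w$-patient. Fix a PoI and omit its index, writing $y_t=y_n[t]$, $X_t=X_n[t]$ and $\omega=\omega_n$. Put $z_t=\sqrt{2y_t+1}$. For every slot $t_0$ and every $\delta\in(0,1]$,*
$$2\,\mathbb E\sum_{t=1}^T\Delta[t]\le(1+\delta^2)\sum_{t=t_0}^Tz_t+3T+t_0^2+\frac K\delta\,(1+y_{t_0}+\omega T).$$

*Proof.* Unless indicated otherwise, sums run over $t_0\le t\le T$. Put $z_{T+1}=0$ and $D=z_{t_0}^2+2\omega T$. By Lemma 1(ii), $z_{t+1}^2\le z_t^2+2\omega$. Therefore
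$$1\le z_t^2\le D\quad(t_0\le t\le T),\qquad\sum(z_t^2-z_{t+1}^2)^+\le D. \tag{5}$$

**Step 1): A family of deviations.** Let $\kappa=10^{-4}$. Define $g$ by $g(0)=6$ and
$$g'(r)=-\kappa\big(\delta^2+(g(r)-1)^2\big)$$
until $g$ reaches zero at $r=R$, and set $g=0$ afterwards. Integration gives $R\le\pi/(\kappa\delta)$. Let $g^{-1}:[0,6]\to[0,R]$ be the inverse function, and put $G(r)=\frac12\int_0^rg^2$. Then $0\le G\le18R$.

Let $\ell_t=\sum_{i=t_0}^t1/z_i$, with $\ell_{t_0-1}=0$. Each label $\ell\in(\ell_{t-1},\ell_t]$ defines a rule that starts in slot $t$. In slot $i\ge t$, its threshold is $z_i\,g(\ell_i-\ell)$. The rule visits if the PoI is still unvisited in that slot and its age is at least the threshold. It visits unconditionally if the threshold is zero or $i=T$.

Say that the label is *cleared* in the first slot $e\in[t,T]$ with $X_e\ge z_e\,g(\ell_e-\ell)$. The rule then visits in some slot $i\le e$. It can be earlier than $e$ if the user moves ahead of another visitor. Since $g$ is nonincreasing and $z_i^2\ge z_e^2-2\omega(e-i)$, the payoff in Lemma 1(ii) is at least
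$$\tfrac12z_e^2\,g(\ell_e-\ell)^2-36\,\omega(e-t). \tag{6}$$
If $X_t>6z_t$, the label is cleared at once, and we may add $(X_t^2-36z_t^2)/2$ to (6). A label that is never cleared obtains at least $-\omega(T-t)$.

**Step 2): Averaging the deviations.** Earlier labels have lower thresholds. The labels that have started and remain uncleared after slot $t$ therefore form an interval ending at $\ell_t$. Its length $r_t$ satisfies
$$r_t^+=r_{t-1}+\frac1{z_t},\qquad r_t=\min\Big\{r_t^+,\ g^{-1}\big(\min\{X_t/z_t,6\}\big)\Big\}\le R,$$
with $r_{t_0-1}=0$. Define
$$\alpha_t=g(r_t^+),\qquad g_t=g(r_t)=\max\big\{\alpha_t,\min\{X_t/z_t,6\}\big\},\qquad H=\sum\frac{(X_t^2-36z_t^2)^+}{2z_t}.$$
The integral of the guaranteed payoffs over all labels is at least
$$\sum z_t^2\big(G(r_t^+)-G(r_t)\big)+H-36\,\omega\sum r_t .$$
Summation by parts and (5) give
$$
\begin{aligned}
\sum z_t^2\big(G(r_t^+)-G(r_t)\big)
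&=\sum z_t^2\big(G(r_t^+)-G(r_{t-1})\big)+\sum G(r_t)(z_{t+1}^2-z_t^2)\\
&\ge\tfrac12\sum z_t\alpha_t^2-18RD .
\end{aligned}
$$
By Lemma 1(ii), the expected integral is at most $\sum y_t/z_t\le\frac12\sum z_t$. Since $36\omega T\le18D$, we conclude that
$$\mathbb E\Big[\tfrac12\sum z_t(\alpha_t^2-1)+H\Big]\le36RD. \tag{7}$$

**Step 3): The threshold varies little.** Put
$$S=\sum z_t(g_t-1)^2,\qquad U=\sum z_t^2(g_t^2-\alpha_t^2).$$
Every term of $U$ is nonnegative. The function $x\mapsto\kappa(\delta^2+(x-1)^2)$ is $10\kappa$-Lipschitz on $[0,6]$. Since $z_t\ge1$, the equation for $g$ implies
$$0\le g_{t-1}-\alpha_t\le\frac{2\kappa}{z_t}\big(\delta^2+(\alpha_t-1)^2\big),$$
where $g_{t_0-1}=6$. Summation by parts and (5) also give $\sum z_t^2(g_t^2-g_{t-1}^2)\le36D$. Using $g_{t-1}+\alpha_t\le12$, we obtain
$$U\le36D+24\kappa\sum z_t\big(\delta^2+(\alpha_t-1)^2\big).$$
Now $(\alpha_t-1)^2\le2(g_t-1)^2+2(g_t^2-\alpha_t^2)$, so $\sum z_t(\alpha_t-1)^2\le2S+2U$. Rearranging yields
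$$U\le72D+48\kappa\delta^2\sum z_t+96\kappa S. \tag{8}$$

Let $Z_t=z_tg_t$. For $t>t_0$,
$$Z_t^2-Z_{t-1}^2=z_t^2(g_t^2-g_{t-1}^2)+g_{t-1}^2(z_t^2-z_{t-1}^2)\le z_t^2(g_t^2-\alpha_t^2)+72\omega .$$
Therefore
$$\sum_{t=t_0+1}^{T}(Z_t^2-Z_{t-1}^2)^+\le U+36D. \tag{9}$$

**Step 4): The threshold averages about twice the age.** Call a slot $t\ge t_0$ *high* if $X_t>6z_t$, and *ordinary* otherwise. High slots have $g_t=6$, so
$$\sum_{\text{high}}2X_t=\sum_{\text{high}}\big(2(X_t-6z_t)+12z_t\big)\le H+\tfrac{12}{25}S. \tag{10}$$
Ordinary slots have $X_t\le Z_t$.

The sequence $X$ splits into runs of the form $0,1,2,\dots$. In a run that contains an ordinary slot, let $t_1$ be the last such slot and put $h=X_{t_1}\le Z_{t_1}$. The sum of $2X_t$ over the run up to $t_1$ is $h(h+1)$.

If the run starts at or after $t_0$, let $\underline Z$ be the minimum of $Z_t$ over these $h+1$ slots. Then
$$h(h+1)\le(h+1)\underline Z+(h+1)(h-\underline Z)^+\le(h+1)\underline Z+h+\big(Z_{t_1}^2-\underline Z^2\big).$$
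At most one of the runs under consideration starts before $t_0$. For that run, (5) gives $h(h+1)\le h+36D$.

Runs are disjoint, and all remaining slots from $t_0$ onward are high. Summing and using (9) and (10),
$$\sum2X_t\le\sum Z_t+U+72D+T+H+\tfrac{12}{25}S. \tag{11}$$

**Step 5): Combining the estimates.** Since $g-1=\frac12(g^2-1)-\frac12(g-1)^2$ and $z_t\le z_t^2$,
$$\sum(Z_t-z_t)\le\tfrac12\sum z_t(\alpha_t^2-1)+\tfrac12U-\tfrac12S.$$
Insert this and (8) into (11). The coefficient of $S$ is $144\kappa-\frac1{50}<0$, so that term can be dropped. Taking expectations and applying (7),
$$\mathbb E\sum2X_t\le(1+\delta^2)\sum z_t+T+(36R+180)D.$$
Finally, $\sum_{t<t_0}2X_t\le t_0^2$. Also $\sum_{t=1}^T(\Delta[t]-X_t)\le T$, because the ages at visit slots sum to at most $T$. The lemma follows. ∎

*Proof of Theorem 2.* **Step 1): The planner's side.** Fix a PoI, a slot $t_0$ and a visit set $V$. Consider a nonempty block $(s_i,s_{i+1}]$ of length $L$. Put $\bar y=y_{s_i}$ if $i\ge1$, and $\bar y=y_{t_0}$ if $i=0$. Every slot $t\ge t_0$ in the block has $y_t\le\bar y+\omega L$, so
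$$z_t\le\frac L2+\frac{z_t^2}{2L}\le\frac L2+\frac{\bar y+\omega L+1/2}{L}.$$
The block thus contributes at most $L(L-1)/2+\bar y+(\omega+1)L$ to the sum of the $z_t$. Hence
$$\sum_{t=t_0}^Tz_t\le\mathrm{age}(V)+\sum_{s\in V}y_s+y_{t_0}+(\omega+1)T. \tag{12}$$

**Step 2): Choosing the starting slot.** Put $Y_n=\sum_tv_n[t]y_n[t]$. First suppose $\sum_tv_n[t]\ge\delta^{-3}$. Choose $t_0\le\tau_n$ to minimize $y_{t_0}$. Then $y_{t_0}\le\delta^3Y_n$. Also $1/\delta\le\tau_n$, since $v_n[t]\le1$. Average (12) over $V_n$ and insert it into Lemma 2:
$$2\,\mathbb E\sum_t\Delta_n[t]\le(1+\delta^2)\,\mathbb E\,\mathrm{age}(V_n)+(1+K\delta^2)Y_n+5T+\frac{K\omega_nT}\delta+K\tau_n^2 .$$
If $\sum_tv_n[t]<\delta^{-3}$, the same inequality holds because $\tau_n=T$ and its left side is at most $T^2$.

**Step 3): Summing over PoIs.** Multiply by $b_n$, sum, and substitute into (3). The leading multiple of $Y$ cancels, leaving
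$$J\le(1+\delta^2)J(\pi)+K\delta^2Y+5BT+\varepsilon\Lambda+\frac{KNwT}\delta+K\sum_nb_n\tau_n^2 .$$
Lemma 1(iii) and Theorem 1 give $Y\le7J(\pi)+4BT+2\varepsilon\Lambda$, which proves (4). For the bound on $\rho$, take the plan of the clairvoyant planner and $\delta=\eta^{1/3}$. ∎

**Remark 2.** In the rush-hour example, take the fluid plan that visits every PoI in slots $m,2m,\dots$. Each assigned user waits less than $P$ slots, and $\tau_n\le m\lceil\delta^{-3}\rceil$. Choose $\delta=\beta^{-1/3}$ and let $T\to\infty$. For fixed $m$, $P$ and $w$, the average age in every equilibrium is then at most
$$\frac{m-1}2+5+O(\beta^{-2/3}).$$
Dispatch on arrival gives at least $(P-1)/2$, and $P/m$ can be arbitrarily large.

**Remark 3.** Suppose that other agents, such as repeat reporters or a cartel, also visit PoIs, using any rule based on the public list and independent randomness. Inequality (2) and all our deviations remain valid, with their visits included in the definition of $X$. Both upper bounds therefore still hold, with $C$ and the benchmark referring to the Poisson population only.

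## VII. Converse Results

We now examine the form of the reward, the exponent and the horizon. All instances in this section have one PoI of weight $1$, and abstaining is free.

**Theorem 3 (Limits of Age-Based Rewards).**

*(a) Let $f\ge0$ be nondecreasing, and suppose $2f(k)/k^2$ does not tend to $1$. Then there are $\gamma>0$ and instances with $w=0$ in which every equilibrium has $J\ge(1+\gamma)J^*$. In these instances $J^*/T$ can be arbitrarily large, and $T$ can be arbitrarily large relative to it. For $f(k)=\beta k$, the ratio $J/J^*$ is unbounded.*

*(b) Let $m\ge2$ be an integer and $0<w\le m$. Suppose users arrive at rate $1/m$ per slot and pay only $w$ per slot of delay before a visit. For absolute constants $K,\kappa_0>0$, and any equilibria under reward (1),*
$$\kappa_0m^{1/3}w^{2/3}\le\liminf_{T\to\infty}\frac{J^*}T-\frac{m-1}2\le\limsup_{T\to\infty}\frac JT-\frac{m-1}2\le Km^{1/3}w^{2/3}+5 .$$

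*(c) Suppose $T=\infty$, the reward is (1), and users arrive at rate $1/m$. For every $\varepsilon>0$, there are $1$-patient costs and an $\varepsilon$-equilibrium with infinite long-run average age. Sending users on arrival would give average age at most $m$, at no user cost.*

*Proof of (a).* Take one type that arrives in slot 1 and has a constant visit cost $c>f(0)$ that is not a value of $f$. As $\Lambda\to\infty$ and then $T\to\infty$,
$$\frac{J^*}T\to\min_{L\ge1}\Big(\frac{L-1}2+\frac cL\Big)\in\big[\sqrt{2c}-\tfrac12,\ \sqrt{2c}\big].$$
If $f$ is bounded, nobody visits when $c$ is large, and the ratio is unbounded.

Otherwise, let $k=k(c)$ be the least integer with $f(k)>c$. In equilibrium, almost surely nobody visits for a reward below $c$. The equilibrium payoff is at most $Tf(T)/\Lambda$. Taking the first reward above $c$ earns at least $(f(k)-c)\Pr\{\max_tX_t\ge k\}$. Hence, as $\Lambda\to\infty$, visits occur exactly every $k+1$ slots with probability tending to one. The limiting ratio $J/J^*$ is therefore at least
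$$\frac{k}{2\sqrt{2c}}+\frac{\sqrt{2c}}{2(k+1)} .$$
As $c\to\infty$, this has limit superior greater than $1$ unless $k(c)\sim\sqrt{2c}$. By monotonicity, that relation forces $f(k)\sim k^2/2$. For a linear reward, $k(c)\ge c/\beta$, and the ratio diverges. ∎

*Proof of (b).* The fluid plan with period $m$ and a uniformly random phase has no waiting, and it costs at most $(m-1)T/2$. Theorem 2 with $\delta=(w/m)^{1/3}$ gives the upper bound.

For the lower bound, consider any planner. Its visit set has at most $T/m+1$ blocks in expectation. Let $L(t)$ be the length of the block containing $t$, and put $d_t=(1-m/L(t))^+$. We have
$$\tfrac12L(L-1)=\tfrac12(L-m)^2+(m-\tfrac12)L-\tfrac12m^2,\qquad\sum_i(L_i-m)^2\ge m\sum_td_t^2 .$$
Let $I_t$ count the users who arrive before $t$ and visit at $t$ or later. The planner's cost is then at least
$$\frac{(m-1)T}2-\frac{m^2}2+\mathbb E\sum_t\Big(wI_t+\frac m2d_t^2\Big). \tag{13}$$

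Put $h=\lceil4(m/w)^{1/3}\rceil$, and consider the window of $h^2m$ slots starting at $t$. It has at most $h^2-3h$ arrivals with probability at least
$$p_0=\inf_{j\ge4}\Pr\{\mathrm{Poisson}(j^2)\le j^2-3j\},$$
which is positive by the central limit theorem.

On this event, either $I_t\ge h$ or at most $h^2-h$ blocks meet the window. In the second case, $m/L(s)$ sums to at most $m(h^2-h)$ over the window. Thus $d_s$ averages at least $1/h$ there, and $d_s^2$ averages at least $1/h^2$.

Summing over starting slots, the expectation in (13) is at least
$$p_0\,(T-h^2m)\min\Big\{wh,\frac m{2h^2}\Big\}.$$
Since $h\le5(m/w)^{1/3}$, the claim holds with $\kappa_0=p_0/50$. ∎

*Proof of (c).* The construction is a rational bubble in the sense of [16]. For large $k$, put $L_i=k+i$ and $t_i=L_1+\dots+L_i$, with $t_0=0$. Let $W$ be piecewise linear with $W(t_i)=f(L_i-1)$ for all $i\ge0$. Its slopes are $(L_i-1)/L_i<1$. A user who arrives in slot $a$ and visits in slot $t$ pays $W(t)-W(a)$.

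Let users visit only in the slots $t_i$, and do so whenever the PoI is still unvisited in that slot. Each user has finitely many predecessors, so she eventually visits and obtains at least $W(a)$.

If $i=1$, or if a visit occurred at $t_{i-1}$, the reward is at most $W(t)$ throughout $(t_{i-1},t_i]$. No visit in that interval then earns more than $W(a)$. A visit fails to occur at $t_{i-1}$ only if nobody arrived in the $L_{i-1}$ slots ending there. Every deviation therefore gains at most
$$\sum_{i\ge2}t_i^2e^{-L_{i-1}/m}\le\sum_{j>k}(j+1)^4e^{-j/m},$$
which is below $\varepsilon$ for large $k$. Since $L_i\to\infty$, the average age is infinite. Sending users on arrival gives average age $1/(e^{1/m}-1)\le m$. ∎

**Remark 4.** When $m^{1/3}w^{2/3}\ge1$, part (b) shows that the selfish crowd and the clairvoyant planner exceed the fluid cost by the same order. No mechanism can therefore improve the exponent against the fluid bound. We have not shown that the exponent is also optimal for $J-J^*$. Part (a) uses costly, optional visits, so it does not conflict with the guarantees of [1].

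## VIII. Conclusion

We studied crowd-learning over a finite horizon, with a Poisson population of users who choose the place and time of one visit. Paying each visitor the accumulated AoI cost keeps every equilibrium within a tight factor of 6 of a clairvoyant planner, up to a slot-size term. When waiting is cheap, the same reward is nearly optimal, up to slot-size and start-up terms, and it is asymptotically the only nondecreasing age reward with this property. Queueing externalities, which [1] includes, lie outside our model. Extending Theorem 2 to congested PoIs remains open.

## References

[1] B. Li and J. Liu, "Can we achieve fresh information with selfish users in mobile crowd-learning?" in *Proc. WiOpt*, 2019. arXiv:1902.06149.

[2] B. Li and J. Liu, "Achieving information freshness with selfish and rational users in mobile crowd-learning," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

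[3] X. Wang and L. Duan, "Dynamic pricing for controlling age of information," in *Proc. IEEE ISIT*, 2019.

[4] H. Li, L. Duan, and N. B. Shroff, "When mobile crowdsourcing meets queueing systems: Human-in-the-loop learning," arXiv:2606.18392, 2026.

[5] M. Zhang, A. Arafa, E. Wei, and R. Berry, "Optimal and quantized mechanism design for fresh data acquisition," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, 2021.

[6] I. Kadota, A. Sinha, E. Uysal-Biyikoglu, R. Singh, and E. Modiano, "Scheduling policies for minimizing age of information in broadcast wireless networks," *IEEE/ACM Trans. Netw.*, vol. 26, no. 6, 2018.

[7] V. Tripathi and E. Modiano, "A Whittle index approach to minimizing functions of age of information," in *Proc. Allerton*, 2019.

[8] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, no. 5, 2002.

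[9] R. B. Myerson, "Population uncertainty and Poisson games," *Int. J. Game Theory*, vol. 27, 1998.

[10] T. Roughgarden, "Intrinsic robustness of the price of anarchy," *J. ACM*, vol. 62, no. 5, 2015.

[11] J. Kulkarni and V. Mirrokni, "Robust price of anarchy bounds via LP and Fenchel duality," in *Proc. ACM-SIAM SODA*, 2015.

[12] I. Caragiannis, M. Flammini, C. Kaklamanis, P. Kanellopoulos, and L. Moscardelli, "Tight bounds for selfish and greedy load balancing," *Algorithmica*, vol. 61, 2011.

[13] M. Satterthwaite and A. Shneyerov, "Dynamic matching, two-sided incomplete information, and participation costs: Existence and convergence to perfect competition," *Econometrica*, vol. 75, no. 1, 2007.

[14] I. L. Glicksberg, "A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points," *Proc. Amer. Math. Soc.*, vol. 3, 1952.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge University Press, 2017.

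[16] J. Tirole, "Asset bubbles and overlapping generations," *Econometrica*, vol. 53, 1985.
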